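# Rainy Days Without a Forecast: A Nearly Optimal Randomized Algorithm for Online Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the demand-robust cut problems studied by Golovin, Goyal and Ravi [11], a list of possible scenarios tells us which edges to buy ahead of need. We study cut problems when there is no such list: the graph is known, $k$ requests arrive online, and a deleted edge stays deleted. We give a randomized polynomial time algorithm for online multicut on $n$ vertices that is $O(\log n\log\log k)$-competitive against an oblivious adversary. No algorithm can achieve $o(\log n)$, even on a path with about $\log n$ requests. The earlier algorithm of Alon et al. [1] is deterministic and has ratio $O(\log^3 n\log\log n)$, and its analysis cannot be brought below $\log^2 n$ by improving its ingredients.

Our algorithm maintains no fractional solution and uses no tree decomposition. For each request it computes one distribution over cuts whose expected cost can be charged to every fractional solution at once, and hence to the optimal one, which it does not know.

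In the same model, we obtain the ratio $O(\log n\log\log k)$ for vertex multicut, directed symmetric multicut and directed subset feedback sets. For separating terminals from a fixed root we obtain $O(\log k)$, even in directed graphs.

## 1 Introduction

Decisions to disconnect parts of a network are often irreversible, and often have to be taken before all the requirements are known. A cut that is cheapest for today's requirement may be of no use tomorrow, while a more expensive one might have served on both days. Two ways of modeling this difficulty have been studied at length.

1. Two-stage models: The possible scenarios are known. Edges can be bought now, or at an inflated price after one scenario has materialized.
2. Online models: Nothing is known about the future. Requests accumulate, each must be met on arrival, and the total cost is compared with the optimum in hindsight.

Dhamdhere *et al.* [6] introduced the demand-robust two-stage model and gave algorithms for min-cut and multicut in it. Golovin *et al.* [11] obtained a constant factor for min-cut by identifying the costly scenarios, the "rainy days", and paying for them in advance. They named multicut as a next problem to consider. Their results were improved and extended to the stochastic objective in [10]. Gupta, Nagarajan and Ravi [13] related the two models: deterministic online algorithms yield robust algorithms for scenario sets described by matroid and knapsack constraints.

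Online multicut was studied by Alon *et al.* [1], who gave a deterministic $O(\log^3 n\log\log n)$-competitive algorithm. They approximate the cuts of the graph by a tree and solve the online problem on that tree. Later tree decompositions, such as that of Räcke [17], reduce the loss in the first step. However, each step loses $\Omega(\log n)$ in the worst case, so the product of the two guarantees is at least of order $\log^2 n$.

The other standard approach is to maintain a fractional solution online and round it. This also multiplies two logarithms, one for not knowing the future [1] and one for the integrality gap [9]. For online set cover such a product is essentially unavoidable, at least for deterministic algorithms [2]. The ratio $O(\log^2 n)$ also appears for multicut with deadlines [4], a different model in which deletions are temporary. For online connectivity augmentation, Hathcock *et al.* [14] recently went below the product by using geometric structure. We ask whether multicut in general graphs has to pay both logarithms.

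We now define the problems. A graph $G=(V,E)$ with $n$ vertices and rational edge costs $c\ge 0$ is given in advance. In *online min-cut* there is a root $r$, and a request is a set of terminals $T\subseteq V\setminus\{r\}$. The algorithm must at once buy (delete) edges so that no path leads from $T$ to $r$. In *online multicut* a request is a pair of distinct vertices $s,t$, and no $s$-$t$ path may remain. Purchases are permanent, and the number $k$ of requests is unknown.

A *fractional solution* is a length function $x:E\to\mathbb R_{\ge0}$ under which every path that has to be destroyed has length at least 1. Let $\mathsf{LP}$ be the minimum of $\sum_e c(e)x(e)$ over fractional solutions for the whole sequence. It is at most the offline optimum $\mathsf{OPT}$. The adversary is *oblivious*: the sequence does not depend on the algorithm's random choices. An algorithm is *$\alpha$-competitive* if it always meets every request and its expected cost is at most $\alpha\cdot\mathsf{OPT}$. We write $\log$ for $\log_2$.

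### 1.1 Our Contributions

An offline rounding algorithm knows a fractional solution $x$. It cuts around a ball in the metric given by $x$ and charges the cost to the edges, in proportion to $c(e)x(e)$. We use charges whose multipliers depend on the cut but not on $x$. The inequality between cost and charge is then linear in $x$. By duality, some distribution over cuts satisfies it for all $x$ simultaneously, and an online algorithm can sample from that distribution. It remains to choose the charges so that no edge accumulates much over any sequence of cuts.

We first apply this idea to min-cut. We are not aware of a published polylogarithmic ratio for the directed case.

**Theorem 1.1.** *There is a randomized polynomial time algorithm for online min-cut, in directed or undirected graphs, whose expected cost against an oblivious adversary is at most $4\lceil\log(k+1)\rceil\cdot\mathsf{LP}$.*

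Our main result is for multicut. Let $q(i)$ be the least positive integer $q$ with $2^{2^q}\ge i(i+1)$. Thus $q(i)=\log\log i+O(1)$ for $i\ge2$.

**Theorem 1.2.** *There is a randomized polynomial time algorithm for online multicut in undirected graphs whose expected cost against an oblivious adversary is at most*
$$12\,q(\min\{k,n\})\,(2\log n+1)\cdot\mathsf{LP}.$$
*In particular, it is $O(\log n\log\log k)$-competitive.*

The competitive ratio is $\Omega(\log n)$ already on a path with about $\log n$ requests (Proposition 3.1). So Theorem 1.2 is optimal up to the factor $\log\log k$, which we have not been able to remove. The guarantee is relative to $\mathsf{LP}$, so a single logarithm pays for both the integrality gap and the ignorance of the future.

In Section 4 we extend the bound to vertex costs, directed symmetric multicut and directed subset feedback sets. For the directed problems this attains online the classical offline ratio $O(\log n\log\log n)$ [8, 18]. We also obtain that ratio for their demand-robust versions with explicitly listed scenarios.

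The tools we use are classical. Region growing is due to Leighton and Rao [15] and Garg *et al.* [9]. The choice of radius that produces the iterated logarithm is due to Seymour [18]; see also [7]. Carr and Vempala [5] showed how to obtain a distribution from a rounding procedure by duality, and a related argument underlies Räcke's decompositions [3, 17]. Our contribution is to apply this duality to the unknown offline solution, one request at a time, with charges that stay bounded although no single fractional solution is being rounded.

## 2 Online Min-Cut

A small tree shows the idea. Join the root to a hub by an edge of cost $M>1$, and join the hub to many leaves by edges of cost 1. Leaves are requested one by one. While the hub is still attached, we answer a request by cutting the expensive edge with probability $1/M$, and the leaf's edge otherwise. The expected cost is below 2.

If the optimum cuts the leaf's edge, we charge 2 to that edge. If it cuts the expensive edge, we charge $2M$ to that edge, but only in the event that we cut it. Either way the expected charge covers the expected cost, and no edge is charged twice. The same random choice works for both possible optima. We will compute such a choice in an arbitrary graph.

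For a graph $H$ and $Z\subseteq V(H)$, let $\delta_H(Z)$ be the set of edges with exactly one end in $Z$. If $H$ is directed, it is the set of arcs leaving $Z$. An edge *touches* $Z$ if at least one of its ends is in $Z$. We write $[e\text{ touches }Z]$ for the indicator of this condition. Given lengths $x$, define
$$\mathrm{vol}(Z)=\sum_{e\in E(H):\ e\text{ touches }Z}c(e)x(e),\qquad \mathrm{vol}(H)=\sum_{e\in E(H)}c(e)x(e).$$

**Algorithm for Online Min-Cut**

Initially $H\leftarrow G$ and $i\leftarrow0$. When a request $T$ arrives:

1. If $H$ has no path from $T\cap V(H)$ to $r$, wait for the next request. Otherwise set $i\leftarrow i+1$ and $K_i\leftarrow2\lceil\log(i+1)\rceil$.
2. A *move* is a set $Z$ with $T\cap V(H)\subseteq Z\subseteq V(H)\setminus\{r\}$. Its *charge* on $e\in E(H)$ is
$$b_Z(e)=[e\text{ touches }Z]+\frac1{i(i+1)}.$$
3. Compute a distribution over moves such that
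$$\mathbf E\big[c(\delta_H(Z))\big]\le K_i\sum_{e\in E(H)}c(e)\,x(e)\,\mathbf E\big[b_Z(e)\big] \tag{2.1}$$
for *every* fractional solution $x$ of the current request in $H$.
4. Draw $Z$, buy $\delta_H(Z)$, and remove the vertices of $Z$ from $H$.

Step 3 rests on two lemmas, which we prove after the theorem. Lemma 2.1 finds a good move for a given $x$. Lemma 2.2 turns this into a distribution that is good for all $x$.

**Proof of Theorem 1.1.** At all times, every edge from a removed vertex to a vertex of $H$ has been bought. Hence a path to $r$ that avoids the bought edges lies entirely in $H$. It follows that every request is met.

Next consider Step 3. Given a fractional solution $x$ of the request, apply Lemma 2.1 with $S=T\cap V(H)$, the interval $[0,1)$ and $\eta=1/(i(i+1))$. The resulting ball $Z$ excludes $r$, so it is a move. Since $\ln(1+i(i+1))\le K_i$,
$$c(\delta_H(Z))\le K_i\big(\mathrm{vol}(Z)+\eta\,\mathrm{vol}(H)\big)=K_i\sum_{e\in E(H)} c(e)x(e)b_Z(e).$$
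There are at most $n$ distinct balls, so a move satisfying this inequality can be found in polynomial time. Lemma 2.2, with $\gamma(Z)=c(\delta_H(Z))$ and $a_Z(e)=K_i\,c(e)\,b_Z(e)$, gives the required distribution.

Finally, let $x^*$ be an optimal fractional solution for the whole sequence. It does not depend on the random choices, and its restriction to any subgraph $H$ is a fractional solution of each request. So (2.1) holds for $x^*$ at every move, conditionally on all earlier choices. Let $B(e)$ be the sum of the charges on $e$ over the moves actually made. Summing over the requests gives
$$\mathbf E[\text{cost}]\le K_k\sum_{e\in E}c(e)\,x^*(e)\,\mathbf E[B(e)]. \tag{2.2}$$
An edge that touches $Z$ disappears from $H$, so it touches at most one of the chosen sets. Thus $B(e)\le1+\sum_{i\ge1}\frac1{i(i+1)}=2$ in every run. The expected cost is therefore at most $2K_k\cdot\mathsf{LP}$. □

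The first lemma is standard region growing [9, 15].

**Lemma 2.1.** *Let $H$ be a directed or undirected graph with lengths $x\ge0$, let $S\subseteq V(H)$, and let $Z_\rho$ be the set of vertices at distance at most $\rho$ from $S$. For all $0\le a<b$ and $\eta>0$ there is $\rho\in[a,b)$ with*
$$c(\delta_H(Z_\rho))\le\frac{\ln(1+1/\eta)}{b-a}\big(\mathrm{vol}(Z_\rho)+\eta\,\mathrm{vol}(H)\big).$$
*No edge of length zero belongs to any $\delta_H(Z_\rho)$.*

*Proof.* By the triangle inequality, the radii $\rho$ for which $e\in\delta_H(Z_\rho)$ form a half-open interval of length at most $x(e)$. This proves the last claim. It also proves the lemma when $\mathrm{vol}(H)=0$, since then every edge of positive length has cost zero.

Otherwise, define
$$F(\rho)=\eta\,\mathrm{vol}(H)+\int_a^\rho c(\delta_H(Z_\theta))\,d\theta .$$
An edge contributes at most $c(e)x(e)$ to the integral, and contributes only if it touches $Z_\rho$. Hence
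$$F(\rho)\le\eta\,\mathrm{vol}(H)+\mathrm{vol}(Z_\rho)\le(1+\eta)\,\mathrm{vol}(H).$$
It follows that
$$\int_a^b\frac{c(\delta_H(Z_\rho))}{F(\rho)}\,d\rho=\ln\frac{F(b)}{F(a)}\le\ln(1+1/\eta).$$
Choose $\rho\in[a,b)$ at which the integrand is at most its average. □

We state the second lemma in a form that covers all our applications. Let $D$ be a set of edges, and give all edges outside $D$ length zero. Let $\mathcal Q$ be a family of walks, each with polynomially many edges and at least one edge in $D$. Assume that a shortest walk of $\mathcal Q$ can be found in polynomial time for any nonnegative lengths. Write $x(Q)$ for the length of the walk $Q$, and put
$$P=\{x\in\mathbb R^D_{\ge0}: x(Q)\ge1\text{ for all }Q\in\mathcal Q\}.$$

**Lemma 2.2.** *Suppose that each move $Z$ in a finite family has a rational cost $\gamma(Z)$ and a rational vector $a_Z\in\mathbb R^D_{\ge0}$, both of polynomial encoding length. Suppose that a polynomial time procedure, given any rational $x\in P$, returns a move and these data with $\gamma(Z)\le a_Z\cdot x$. Then we can compute in polynomial time a distribution over moves such that*
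$$\mathbf E[\gamma(Z)]\le\mathbf E[a_Z]\cdot x\qquad\text{for all }x\in P.$$

*Proof.* Consider the following system in the variables $(x,\tau)$:
$$-x\le0,\qquad-\tau\le0,\qquad\tau-x(Q)\le0\quad(Q\in\mathcal Q), \tag{2.3}$$
$$a_Z\cdot x-\tau\,\gamma(Z)\le-1\quad(\text{all moves }Z). \tag{2.4}$$
For every rational point we can find a violated inequality in polynomial time. First check (2.3). If it holds and $\tau>0$, then $x/\tau\in P$, and the procedure returns a move for which the left side of (2.4) is nonnegative. If it holds and $\tau=0$, then every move violates (2.4). We obtain one by calling the procedure on the all-ones vector, which lies in $P$.

We use the following property of the ellipsoid method [12, Sections 6.4 and 6.5]. Given a polynomial time separation oracle for an infeasible system whose inequalities have polynomial encoding length, it finds in polynomial time an infeasible subsystem consisting of inequalities returned by the oracle.

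By Farkas' lemma, this subsystem has nonnegative multipliers under which the left sides sum to the zero function and the right sides sum to $-1$. They can be found by linear programming. Only the inequalities (2.4) have nonzero right sides, so their multipliers $\pi_Z$ sum to 1.

Now evaluate the combination of left sides at $(x,1)$, where $x\in P$. The terms from (2.3) are nonpositive, and the total is zero. Hence $\sum_Z\pi_Z\,(a_Z\cdot x-\gamma(Z))\ge0$, and $\pi$ is the required distribution. □

## 3 Online Multicut

In this section $G$ is undirected. We can no longer discard the set $Z$, since later requests may fall inside it. If we always take $Z$ to be the smaller side, an edge touches $O(\log n)$ of the chosen sets. The charges of Section 2 then give the ratio $O(\log n\log k)$. To do better, we make the charge on an edge proportional to the drop in the logarithm of the size of its component.

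Suppose that the $i^{th}$ move is about to be made. The request is $(s,t)$, and both vertices lie in a component $H$ of the remaining graph. Put $N=|V(H)|$ and $q=q(i)$. A *move* is now a set $Z\subseteq V(H)$ with $|Z|\le N/2$ that contains exactly one of $s$ and $t$. Its *level* is
$$\ell(Z)=\min\Big\{\Big\lfloor\log\frac N{|Z|}\Big\rfloor,\ 2^q\Big\},$$
an integer between 1 and $2^q$. Its charge on $e\in E(H)$ is
$$b_Z(e)=\ell(Z)\cdot[e\text{ touches }Z]+2^{-\ell(Z)}. \tag{3.1}$$
Edges outside $H$ are not charged.

The next lemma adapts Seymour's argument [18]. We define levels by counting vertices, and not by volume, because the charges must be independent of $x$.

**Lemma 3.1.** *Given lengths $x\ge0$ under which $s$ and $t$ are at distance at least 1 in $H$, we can find in polynomial time a move $Z$ with*
$$c(\delta_H(Z))\le12\,q\sum_{e\in E(H)}c(e)\,x(e)\,b_Z(e).$$

*Proof.* The balls of radius $1/3$ around $s$ and $t$ are disjoint, so one of them has at most $N/2$ vertices. Say it is the ball around $s$. Then the ball $Z_\rho$ of radius $\rho$ around $s$ is a move for every $\rho\in[0,1/3]$.

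For $j=0,\dots,q$, let $\rho_j=j/(3q)$ and $\ell_j=\ell(Z_{\rho_j})$. Then
$$2^q\ge\ell_0\ge\ell_1\ge\dots\ge\ell_q\ge1.$$
There is an index $j<q$ with $\ell_j\le2\ell_{j+1}$, since otherwise $\ell_0>2^q\ell_q\ge 2^q$.

Apply Lemma 2.1 to the interval $[\rho_j,\rho_{j+1})$ with $\eta=4^{-\ell_j}$. We have $1+4^{\ell_j}\le5^{\ell_j}$, so $\ln(1+1/\eta)\le2\ell_j$. We obtain a ball $Z$ with
$$c(\delta_H(Z))\le6q\,\big(\ell_j\,\mathrm{vol}(Z)+\ell_j4^{-\ell_j}\,\mathrm{vol}(H)\big).$$
Its level satisfies $\ell_{j+1}\le\ell(Z)\le\ell_j$. Therefore
$$\ell_j\le2\ell(Z)\qquad\text{and}\qquad\ell_j4^{-\ell_j}\le2^{-\ell_j}\le2^{-\ell(Z)}.$$
This gives
$$c(\delta_H(Z))\le12q\,\big(\ell(Z)\,\mathrm{vol}(Z)+2^{-\ell(Z)}\,\mathrm{vol}(H)\big),$$
which is the claimed inequality. To find $Z$, test the at most $2N$ distinct balls around $s$ and $t$. □

### 3.1 Algorithm

**Algorithm for Online Multicut**

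Initially $i\leftarrow0$. When a request $(s,t)$ arrives:

1. If $s$ and $t$ are already separated, wait for the next request. Otherwise let $H$ be their component in the remaining graph, and set $i\leftarrow i+1$.
2. Compute a distribution over moves such that
$$\mathbf E\big[c(\delta_H(Z))\big]\le12\,q(i)\sum_{e\in E(H)}c(e)\,x(e)\,\mathbf E\big[b_Z(e)\big] \tag{3.2}$$
for all lengths $x\ge0$ under which $s$ and $t$ are at distance at least 1 in $H$.
3. Draw $Z$ and buy $\delta_H(Z)$.

Step 2 takes polynomial time by Lemma 2.2. Here $\mathcal Q$ consists of the $s$-$t$ paths of $H$, the vectors are $a_Z(e)=12\,q(i)\,c(e)\,b_Z(e)$, and the procedure is that of Lemma 3.1.

**The Total Charge.** Different moves in one run may come from unrelated length functions. The following bound therefore has to hold for arbitrary moves.

**Lemma 3.2.** *Over any sequence of moves, the charges on an edge sum to at most $2\log n+1$.*

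*Proof.* Let $\Phi(e)$ be the logarithm of the number of vertices in the component containing $e$, and let $\Phi(e)=0$ once $e$ is bought. This quantity is nonnegative, never increases, and is initially at most $\log n$.

Consider the $i^{th}$ move $Z$ and an edge $e\in E(H)$. Let $\Delta$ be the resulting decrease in $\Phi(e)$. We claim that
$$b_Z(e)\le2\Delta+\frac1{i(i+1)}. \tag{3.3}$$
There are two cases.

1. *The edge touches $Z$.* After the move it is either bought or lies in a component inside $Z$. Thus $\Delta\ge\log(N/|Z|)\ge\ell(Z)\ge1$, and $b_Z(e)\le\ell(Z)+\frac12\le2\Delta$.
2. *The edge does not touch $Z$.* Its new component has at most $N-|Z|$ vertices, so $\Delta\ge-\log(1-|Z|/N)\ge|Z|/N$. By the definitions of $\ell(Z)$ and $q(i)$,
$$b_Z(e)=\max\Big\{2^{-\lfloor\log(N/|Z|)\rfloor},\ 2^{-2^{q(i)}}\Big\}\le\frac{2|Z|}N+\frac1{i(i+1)}.$$

This proves (3.3). Over all moves, the decreases sum to at most $\log n$ and the terms $1/(i(i+1))$ sum to at most 1. □

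**Proof of Theorem 1.2.** Every move separates the current pair, so all requests are met. Every move also increases the number of components, so the counter $i$ never exceeds $\min\{k,n\}$.

Let $x^*$ be an optimal fractional solution for the whole sequence. Deleting edges does not decrease distances. Hence (3.2) applies to $x^*$ at every move, conditionally on all earlier random choices. As in (2.2), with $B(e)$ the total charge on $e$,
$$\mathbf E[\text{cost}]\le12\,q(\min\{k,n\})\sum_{e\in E}c(e)\,x^*(e)\,\mathbf E[B(e)].$$
By Lemma 3.2, $B(e)\le2\log n+1$ in every run. □

**Lower Bound.** For completeness we include the familiar binary search argument; compare [1].

**Proposition 3.1.** *On a path with $2^h$ edges of unit cost, every randomized algorithm for online multicut has competitive ratio at least $1+h/2$ on sequences of $h+1$ requests.*

*Proof.* Let $I_0$ be the whole path, and let $I_{j+1}$ be the left or right half of $I_j$, chosen uniformly at random. Request the two ends of $I_0,I_1,\dots,I_h$ in turn. The single edge of $I_h$ meets all the requests, so $\mathsf{OPT}=1$.

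After the request for $I_j$, with $j<h$, the algorithm owns an edge of $I_j$. With probability $1/2$, the leftmost such edge lies in $I_j\setminus I_{j+1}$. These $h$ edge sets and $I_h$ are disjoint, and the edge of $I_h$ must be bought. So the expected cost is at least $1+h/2$, and this holds for some fixed sequence. □

## 4 Extensions to Directed and Robust Versions

In *directed symmetric multicut*, $G$ is a directed graph, and a request $(s,t)$ asks that $s$ and $t$ lie in different strongly connected components. We allow a set of undeletable arcs, fixed in advance, and assume that every request can be met. A fractional solution gives length zero to the undeletable arcs and satisfies $\mathrm{dist}_x(s,t)+\mathrm{dist}_x(t,s)\ge1$ for every request. The indicator vector of any feasible set of arcs is such a solution, so again $\mathsf{LP}\le\mathsf{OPT}$.

### 4.1 Directed Graphs and Vertex Costs

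**Theorem 4.1.** *There is a randomized polynomial time algorithm for online directed symmetric multicut whose expected cost against an oblivious adversary is at most $24\,q(\min\{k,n\})\,(2\log n+1)\cdot\mathsf{LP}$.*

*Algorithm:* Follow Section 3.1, with $H$ the strongly connected component containing $s$ and $t$, and with 24 in place of 12. A move consists of a set $Z$ as before and a direction. It buys either all arcs of $H$ leaving $Z$ or all arcs of $H$ entering $Z$, and is allowed only if these arcs are deletable. Levels and charges are unchanged.

**Proof of Theorem 4.1.** We check the two lemmas of Section 3.

Let $x$ be a fractional solution of the request in $H$. Exchanging $s$ and $t$ if necessary, assume that $\mathrm{dist}_x(s,t)\ge1/2$. The sets
$$\{v:\mathrm{dist}_x(s,v)\le1/6\}\qquad\text{and}\qquad\{v:\mathrm{dist}_x(v,t)\le1/6\}$$
are disjoint, so one of them has at most $N/2$ vertices. If it is the first, grow balls from $s$. Otherwise grow balls from $t$ in the reversed graph.

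The proof of Lemma 3.1, with radii $\rho_j=j/(6q)$, now gives its inequality with the constant 24. By Lemma 2.1 no arc of length zero is cut, so the move is allowed. We then apply Lemma 2.2, with $D$ the deletable arcs of $H$. Each walk in $\mathcal Q$ is an $s$-$t$ path followed by a $t$-$s$ path.

For Lemma 3.2, let $\Phi(e)$ be the logarithm of the size of the strongly connected component containing both ends of $e$. Set $\Phi(e)=0$ if there is no such component or if $e$ has been bought. After a move, every strongly connected component within $V(H)$ lies inside $Z$ or is disjoint from $Z$. So the request is met and the number of components increases. Moreover, the new value of $\Phi(e)$ is at most $\log|Z|$ if $e\in E(H)$ touches $Z$, and at most $\log(N-|Z|)$ if it does not. These are the facts used to prove (3.3).

The proof of Theorem 1.2 now applies. □

In *vertex multicut* the graph is undirected and the costs are on the vertices. A request $(s,t)$ asks that every $s$-$t$ path contain a deleted vertex, possibly one of its ends. In *directed subset feedback set* a request names a vertex, and no directed cycle through that vertex may remain. Here the costs may be on vertices, arcs or both. In both problems some elements may be declared undeletable in advance.

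**Corollary 4.1.** *Online vertex multicut and online directed subset feedback set have randomized polynomial time algorithms that are $O(\log n\log\log k)$-competitive against an oblivious adversary.*

*Proof.* Replace each vertex $v$ by an arc $(v^-,v^+)$ with the cost of $v$. This arc is undeletable if $v$ is. Replace each arc $(u,v)$ by an arc $(u^+,v^-)$ with the same cost and status. An undirected edge is treated as two opposite undeletable arcs.

The only arc leaving $v^-$ is $(v^-,v^+)$. In the undirected case, $s^-$ and $t^-$ are therefore strongly connected exactly when some $s$-$t$ path has no deleted vertex. In the directed case, $v^-$ and $v^+$ are strongly connected exactly when a cycle through $v$ remains. Apply Theorem 4.1 to these pairs. □

### 4.2 Demand-Robust Versions

The same charges give a test for rainy days in the sense of [11]. Suppose that we are given $m$ scenarios. Scenario $j$ consists of a set of requests and an inflation factor $\sigma_j$. We seek sets $E_0,E_1,\dots,E_m$ such that $E_0\cup E_j$ meets all requests of scenario $j$, minimizing $c(E_0)+\max_j\sigma_j\,c(E_j)$. For undirected edge multicut, a guarantee of a similar form is due to Dhamdhere *et al.* [6].

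**Theorem 4.2.** *With explicitly listed scenarios, demand-robust directed symmetric multicut has a deterministic polynomial time $O(\log n\log\log n)$-approximation algorithm. So do the demand-robust versions of the problems in Corollary 4.1.*

*Proof.* By the reduction above, it suffices to treat directed symmetric multicut. Solve the linear relaxation, which minimizes $c\cdot x^0+\max_j\sigma_j\,(c\cdot x^j)$ over nonnegative vectors such that $x^0+x^j$ is a fractional solution for scenario $j$. Put $K=24\,q(n)$ and $\Lambda=2\log n+1$.

Start with $E_0=\emptyset$ and consider the scenarios in turn. For scenario $j$, tentatively serve its requests from the current state. For each move, use the deterministic procedure in the proof of Theorem 4.1 with lengths $x^0+x^j$. Let $\gamma_j$ be the cost of these moves, and let $B_j(e)\le\Lambda$ be their total charge on $e$. Then
$$\gamma_j\le K\sum_e c(e)\,x^0(e)\,B_j(e)+K\Lambda\,(c\cdot x^j). \tag{4.1}$$

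If $\gamma_j\le2K\Lambda\,(c\cdot x^j)$, let $E_j$ consist of the arcs just bought, undo the moves and restore the counter. Otherwise the scenario is a rainy day. In this case keep the moves, add their arcs to $E_0$ and set $E_j=\emptyset$. Since $E_0$ only grows, the final solution is feasible.

For a rainy day, the last term of (4.1) is less than $\gamma_j/2$. Hence $\gamma_j\le2K\sum_e c(e)x^0(e)B_j(e)$. The kept moves form a single sequence, so their charges on any arc sum to at most $\Lambda$. It follows that
$$c(E_0)\le2K\Lambda\,(c\cdot x^0)\qquad\text{and}\qquad c(E_j)\le2K\Lambda\,(c\cdot x^j)\quad\text{for all }j\ge1.$$
The approximation ratio is at most $2K\Lambda=O(\log n\log\log n)$. □

## 5 Conclusion

We have determined the randomized competitive ratio of online multicut against an oblivious adversary up to a factor $O(\log\log k)$. The method needs only a rounding step whose charges are independent of the fractional solution and stay bounded over every sequence of moves.

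Several questions remain. We do not know whether the ratio $O(\log n)$ can be achieved. Our algorithm guards against every fractional solution of the current request, including those that violate earlier requests, and excluding these may help. The analysis also needs the request sequence to be independent of the random choices, so we leave open whether a deterministic algorithm can do as well.

For online min-cut we do not claim that $O(\log k)$ is optimal. No constant ratio is possible, since the interval form of Meyerson's parking permit problem [16] is online min-cut on a tree. Finally, we do not know the best online ratio for the hitting version of min-cut in [11], where only one terminal of each requested set has to be separated from the root.
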